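\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Div}{\operatorname{Div}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\sD}{\mathsf D}
\newcommand{\one}{\mathbf 1}

\title{Complete asymptotic expansion at the Tracy--Widom edge\\ for Kendall's tau and Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

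\begin{abstract}
We study the largest eigenvalue of the Kendall and Spearman rank correlation matrices of $n$ samples of $p$ independent continuous variables, when $p/n$ tends to a positive constant. We expand its distribution function to every order in $n^{-1/3}$, in terms of the derivatives of the corresponding distribution function for the real Wishart matrix. The expansion also holds for the Pearson correlation and sample covariance matrices of i.i.d.\ data with all moments finite, including discrete data. As consequences, an explicit centering makes the Tracy--Widom approximation accurate to $O(n^{-2/3})$ on every right half-line, and the largest eigenvalues of the three correlation matrices have the same law up to $O(n^{-4/3+\varepsilon})$, after a deterministic change of variable in Kendall's case. The exponent $4/3$ is sharp for Spearman's matrix against the Gaussian Pearson matrix.
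\end{abstract}

\section{Introduction}

Consider a $p\times n$ data matrix $(w_{ai})$ whose columns are i.i.d.\ samples of a random vector with independent components. Throughout the paper,
\begin{equation}\label{dim}
N:=n-1,\qquad c:=p/N\to c_\infty\in(0,\infty),\qquad \lambda_+:=(1+\sqrt c)^2 .
\end{equation}
For a symmetric random matrix $H$ with largest eigenvalue $\lambda_1(H)$, we write $F_H(E):=\P(\lambda_1(H)\le E)$.

\subsection{Rank correlation matrices and their parametric relatives}\label{s.models}

Put $s_{a,ij}:=\mathrm{sign}(w_{ai}-w_{aj})$ and $r_{ai}:=\sum_j s_{a,ij}$. The Kendall and Spearman matrices have entries
\[
\mathsf K_{ab}:=\frac1{n(n-1)}\sum_{i\ne j}s_{a,ij}s_{b,ij},\qquad
\mathsf S_{ab}:=\frac{3}{n(n^2-1)}\sum_i r_{ai}r_{bi}.
\]
For these two matrices we assume only that the components are continuous. It is convenient to replace $\mathsf K$ by
\[
\widehat{\mathsf K}:=I+\frac{3n}{2(n+1)}(\mathsf K-I).
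\]
The sample covariance and Pearson correlation matrices have entries
\[
\mathsf Q_{ab}:=\frac1N\sum_i(w_{ai}-\bar w_a)(w_{bi}-\bar w_b),\qquad
\mathsf R_{ab}:=\frac{\mathsf Q_{ab}}{\sqrt{\mathsf Q_{aa}\mathsf Q_{bb}}}.
\]
For these two we assume that all $w_{ai}$ have one fixed law, with variance $1$, fourth cumulant $k_4$, and finite moments of all orders. The law may be discrete. On the exponentially unlikely event that some $\mathsf Q_{aa}$ vanishes, $\mathsf R$ may be defined arbitrarily.

\subsection{Motivation}

The Tracy--Widom limit was proved for $\mathsf K$ and $\mathsf S$ by Bao \cite{Bao,BaoS}, and for $\mathsf R$ in \cite{BPZ,PY}. See \cite{CL} for a recent result on general dependent coordinates. A rank statistic has the same null distribution for every population, so the calibration of a rank test comes down to knowing this one distribution accurately. The limit theorem does not achieve that. In the simulations of \cite{Bao} with $n=600$, the nominal $5\%$ test based on $\lambda_1(\mathsf K)$ has empirical size between $1.6\%$ and $3.6\%$. Bao noted that for Gaussian ensembles a better choice of constants improves the rate of convergence, and recorded the extension to other ensembles as an open question \cite[Section 2]{Bao}.

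For Gaussian ensembles, the rate $n^{-2/3}$ is due to El Karoui \cite{EK}, Johnstone and Ma \cite{JM}, and Ma \cite{Ma}. Higher-order expansions were studied by Choup \cite{Choup} and Bornemann \cite{Bor}, and recently for general unitary ensembles by Liu, Mao and Zhang \cite{LMZ}. All these works rest on exact formulas. For Wigner and sample covariance matrices with general independent entries, the best rate we have found in the literature is $n^{-1/3+\varepsilon}$. It is due to Schnelli and Xu \cite{SX1,SX2}, and improves on Bourgade \cite{Bou}. Edgeworth corrections are also known for a supercritical spike, where the limit is Gaussian \cite{YJ,WHB}.

Here we answer Bao's question for all three correlation matrices, and we determine the distribution to every polynomial order. There are two obstacles. The coordinates within a row are dependent, and in Kendall's case they form a U-statistic. Moreover, $\lambda_1(\mathsf K)$ and $\lambda_1(\mathsf S)$ are discrete. Even for sums of independent variables, a smooth expansion to all orders requires something like Cram\'er's condition. A substitute for that condition has to come from the matrix itself.

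\subsection{The Wishart matrix}

Our reference is $W:=GG'$, where $G$ is $p\times N$ with i.i.d.\ centered Gaussian entries of variance $1/N$. Let $F_{\rm TW}$ be the Tracy--Widom distribution function of type I. With $N_-=N-\frac12$ and $p_-=p-\frac12$, set
\[
\mu_W:=\frac{(\sqrt{N_-}+\sqrt{p_-})^2}{N},\qquad
\sigma_W:=\frac{\sqrt{N_-}+\sqrt{p_-}}{N}\Big(\frac1{\sqrt{N_-}}+\frac1{\sqrt{p_-}}\Big)^{1/3}.
\]
\begin{thm}[Theorem 1 of \cite{Ma}]\label{t.Ma}
Assume \eqref{dim}, $N\ne p$, and that $\min(N,p)$ is even. For each $s_0$, we have $F_W(\mu_W+\sigma_Ws)=F_{\rm TW}(s)+O(n^{-2/3})$ uniformly in $s\ge s_0$.
\end{thm}

\subsection{Main results}

We attach two numbers $(\kappa,\upsilon)$ to each matrix. They are $(-2,\frac12)$ for $\widehat{\mathsf K}$, $(-2,0)$ for $\mathsf S$ and $\mathsf R$, and $(k_4,0)$ for $\mathsf Q$. Set
\begin{equation}\label{ab}
\mf a(E):=\kappa\,\frac{E(E-1-c)}{2c}+\upsilon\,\frac{E-1+c}{2E},\qquad \mf b(E):=\kappa\,\frac{E^2}{2c}.
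\end{equation}

\begin{thm}[Complete expansion]\label{t.main}
Assume \eqref{dim}, and let $H$ be one of $\widehat{\mathsf K},\mathsf S,\mathsf R,\mathsf Q$, under the assumptions of Section \ref{s.models}. There are polynomials $a_{l,i}$ in $E^{\pm1}$ and $c^{\pm1}$, independent of $n$, such that for every integer $J\ge0$ and every $\varepsilon>0$,
\begin{equation}\label{main}
F_H(E)=F_W(E)+\sum_{\substack{l\ge0,\ i\ge1\\ 3l+i\le J}}\frac{a_{l,i}(E,c)}{N^{l+i}}\,F_W^{(i)}(E)+O\big(n^{-(J+1)/3+\varepsilon}\big)
\end{equation}
uniformly in $E\in[1,2\lambda_+]$. The term with index $(l,i)$ is $O(n^{-(3l+i)/3+\varepsilon})$. The coefficients with $l=0$ are given by
\begin{equation}\label{gen}
1+\sum_{i\ge1}a_{0,i}\,t^i=\exp\big(-\mf a(E)t+\mf b(E)t^2\big).
\end{equation}
\end{thm}

Formula \eqref{gen} gives all terms through order $n^{-1}$. Each further coefficient can be found by a finite computation described in Sections \ref{s.wishart} and \ref{s.proof}. The next theorem identifies the order at which the correlation matrices first differ. Let $F_*$ denote $F_{\mathsf R}$ for Gaussian data.

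\begin{thm}[Agreement to order $n^{-4/3}$]\label{t.four}
Under the same assumptions, the following hold uniformly in $E\in[1,2\lambda_+]$. For $H=\mathsf R$, and for $H=\mathsf S$ with $k_4:=-6/5$,
\begin{equation}\label{four1}
F_H(E)=F_*(E)-\frac{k_4^2\lambda_+}{\sqrt c\,N^2}F_W'(E)+O(n^{-5/3+\varepsilon}).
\end{equation}
For Kendall's matrix,
\begin{equation}\label{four2}
F_{\widehat{\mathsf K}}(E)=F_*\Big(E-\frac{E-1+c}{4NE}\Big)+O(n^{-4/3+\varepsilon}).
\end{equation}
\end{thm}

Since $\max F_W'$ is at least of order $n^{2/3}$, the distance between $F_{\mathsf S}$ and $F_*$ is at least of order $n^{-4/3}$.

\begin{cor}[Second-order Tracy--Widom approximation]\label{c.TW}
Under the assumptions of Theorem \ref{t.main}, put
\[
\mu_H:=\mu_W+\frac1N\Big(\frac{\kappa\lambda_+}{\sqrt c}+\frac{\upsilon\sqrt c}{1+\sqrt c}\Big).
\]
For each $s_0$, we have $F_H(\mu_H+\sigma_Ws)=F_{\rm TW}(s)+O(n^{-2/3})$ uniformly in $s\ge s_0$. No parity condition is needed, and $p=N$ is allowed.
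\end{cor}

\begin{rem}
The expansion \eqref{main} is made around the exact Wishart law. To rewrite it to all orders in terms of $F_{\rm TW}$, one would also need the expansion of $F_W$ itself. In the real case, \cite{Bor} derives that expansion under certain hypotheses. We neither use nor prove it.
\end{rem}

\subsection{Proof strategy}

Each of the four matrices is built from independent rows with a common law $\mu$. Let $\gamma$ be the law of a Gaussian row. Following Bergstr\"om's approach to sums of independent variables \cite{Berg}, we expand $\mu^{\otimes p}$ in powers of $\Delta=\mu-\gamma$. The proof has three parts.

The first part shows that this expansion is asymptotic for observables that are smooth on a scale slightly above $1/n$. Exchangeability makes each factor $\Delta$ worth $1/n$, which pays for the sum over rows. A graph counting argument gives a further gain for each row. The local law needed here is proved by a self-consistent comparison in the manner of Knowles and Yin \cite{KY}.

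The second and main part removes the smoothing with an error smaller than any power of $n$. We condition on all but a few rows and represent the eigenvalues near $E$ as those of a matrix $\mc M$ of bounded size. We prove that the characteristic function of $\mc M$ is negligible at all polynomially large frequencies. For this we use Weyl differencing, a classical tool for nonlinear statistics \cite{Gotze,Berk}. The differences are taken along a chain of transpositions that alternates between variables and pairs of samples. A chain of length $j$ changes $\mc M$ by a nondegenerate amount of order $n^{-j/2}$, so long chains reach arbitrarily fine scales. Richardson extrapolation then recovers the distribution function.

In the third part, each remaining term has only boundedly many non-Gaussian rows. By rotation invariance, it is governed by a Wishart matrix with a prescribed corner. The corresponding probability satisfies an exact differential equation, a relative of those of Muirhead \cite{Mui} and Bloemendal and Vir\'ag \cite{BV}. Iterating the equation expresses everything through derivatives of $F_W$.

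\subsection{Notation and organization}

An event holds \emph{with high probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec\xi'$, $\xi'\succ\xi$ or $\xi=O_\prec(\xi')$ if $|\xi|\le n^\varepsilon\xi'$ with high probability for every $\varepsilon>0$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for any prescribed $D$, possibly after a series is truncated at a large fixed order. Our random variables have polynomially bounded moments, so exceptional events contribute negligibly to expectations. We put $[n]=\{1,\dots,n\}$, $\Pi=I-n^{-1}\one\one'$ and
\[
d:=c+\sqrt c=\lambda_+-1-\sqrt c .
\]

Section \ref{s.test} discusses the independence test. Section \ref{s.mom} introduces a general model and its moment estimates, and Section \ref{s.local} proves the local law. Sections \ref{s.rep}, \ref{s.smooth} and \ref{s.wishart} contain the three parts above. Section \ref{s.proof} completes the proofs.

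\section{Application to the independence test}\label{s.test}

By Corollary \ref{c.TW}, the test that rejects when $\lambda_1(\widehat{\mathsf K})>\mu_{\widehat{\mathsf K}}+\sigma_WF_{\rm TW}^{-1}(1-\alpha)$ has size $\alpha+O(n^{-2/3})$ for every continuous null population. The corollary also quantifies the error of the statistic $T_7$ in \cite{Bao}, which centers $\lambda_1(\mathsf K)$ at $\frac13+\frac23(1+\sqrt{p/n})^2$. Expanding the constants in $1/n$ gives, for fixed $s$,
\begin{gather*}
\P(T_7\le s)=F_{\rm TW}\big(s-\varpi c^{1/6}\lambda_+^{-2/3}n^{-1/3}\big)+O(n^{-2/3}),\\
\varpi:=2c+\frac{\sqrt c}2-5-\frac5{2\sqrt c}+\frac{\sqrt c}{2+2\sqrt c}.
\end{gather*}
The function $\varpi$ is increasing and vanishes at $c\approx2.7$. So for large $n$ the uncorrected test is conservative below this ratio and liberal above it. The simulations in \cite{Bao} have $p/n\le4/3$, and they found the test conservative.

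\section{Hoeffding decomposition and moment estimates}\label{s.mom}

\subsection{A general model}

Let $\mathbb I$ be the disjoint union of $[n]$ and the set of pairs $(i,j)$ with $i\ne j$. A \emph{row} is a random vector $z=(x,y)\in\R^{\mathbb I}$, with $x=(x_i)$ and $y=(y_{ij})$. We assume the following about its law $\mu$.
\begin{itemize}
\item[(A1)] It is invariant under permutations of $[n]$. Also $\sum_ix_i=0$, $y_{ij}=-y_{ji}$ and $\sum_jy_{ij}=0$.
\item[(A2)] We have $\E\|x\|^2=1$ and $|y_{ij}|\le C/n$. Every moment of $\sqrt n\,x_1$ and of $\sqrt n(\|x\|^2-1)$ is bounded in $n$.
\item[(A3)] For independent rows $z_1,z_2,\dots$, the expectation of each fixed monomial in the $x_a\cdot x_b$ and $y_a\cdot y_b$ has an asymptotic expansion in integer powers of $1/N$.
\end{itemize}
Let $Z=(X,Y)$ be a matrix of independent rows, and set
\begin{equation}\label{model}
H:=XX'+\mc C,\qquad \mc C_{ab}:=\one(a\ne b)\,y_a\cdot y_b .
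\end{equation}
We prove Theorem \ref{t.main} and Corollary \ref{c.TW} for every such $H$, with
\[
\kappa:=\lim N\,\mathrm{Var}\|x\|^2-2,\qquad \upsilon:=\lim N^2\,\E(y_1\cdot y_2)^2 .
\]

For $\mathsf S$, $\mathsf R$ and $\mathsf Q$, take $y=0$ and let $x$ be $r/\|r\|$, $\Pi w/\|\Pi w\|$ and $\Pi w/\sqrt N$, respectively. If $\Pi w=0$ in Pearson's case, use an independent Spearman row. For $\mathsf K$ we use the finite-sample form of Hoeffding's decomposition \cite{Hoe},
\[
s_{ij}=\frac{r_i-r_j}{n}+\bar s_{ij},\qquad \sum_j\bar s_{ij}=0 .
\]
The two parts lie in fixed orthogonal subspaces. Put $x=r/\|r\|$ and $y=\bar s/\sqrt{2(n^2-1)/3}$. Then $\mathsf K_{ab}=\frac{2(n+1)}{3n}z_a\cdot z_b$. Hence $H=\widehat{\mathsf K}$ and $\|y\|^2=(n-2)/(2n+2)$.

Conditions (A1) and (A2) are elementary in all four cases. For $\widehat{\mathsf K}$, $\mathsf S$ and $\mathsf Q$, the expectations in (A3) are rational functions of $n$, because mixed moments of unnormalized V-statistics are polynomials in $n$. For $\mathsf R$, condition (A3) follows from Taylor's formula, since its entries are smooth functions of sample means.

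By (A1) and (A2), $\E xx'=\Pi/N$ and $\E xy'=0$. The vector $y$ lies in $\bigwedge^2\one^\perp$, an absolutely irreducible representation of the symmetric group. So $\Sigma:=\E yy'$ is $\E\|y\|^2/\binom{n-1}2$ times the projection onto that space. In particular $\|\Sigma\|=O(n^{-2})$, and $\upsilon=\frac12$ for Kendall's matrix.

Changing the sign of a row does not change the spectrum of $H$. We may therefore assume that $z$ and $-z$ have the same law. Let $\gamma$ be the law of $(g,0)$, where $g$ is centered Gaussian with covariance $\Pi/N$. It satisfies (A1)--(A3), and $p$ such rows give $W$. By Wick's formula, (A3) still holds when some of the rows have law $\gamma$. We write $\Delta$ for integration against $\mu-\gamma$.

A \emph{mixed ensemble} is a matrix \eqref{model} with $p+O(n^{1/10})$ independent rows, each of law $\mu$ or $\gamma$. Our estimates are uniform over mixed ensembles.

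\subsection{Moment estimates}

Define weights $\rho_\alpha=1$ for $\alpha\in[n]$ and $\rho_\alpha=n^{-1/2}$ for pairs. For vectors and matrices indexed by $\mathbb I$, put
\[
\|v\|_\rho:=\max_\alpha\frac{|v_\alpha|}{\rho_\alpha},\qquad \|A\|_\rho:=\max_{\alpha,\beta}\frac{|A_{\alpha\beta}|}{\rho_\alpha\rho_\beta}.
\]

\begin{lem}\label{l.mom}
For each fixed $q$,
\begin{equation}\label{l1}
\sum_{\alpha\in\mathbb I^q}|\E z_{\alpha_1}\cdots z_{\alpha_q}|\le C,\qquad
\sum_{\alpha\in\mathbb I^q}\rho_{\alpha_1}\cdots\rho_{\alpha_q}|\Delta(z_{\alpha_1}\cdots z_{\alpha_q})|\le\frac Cn .
\end{equation}
For deterministic $v$ and $A$, the bounds
\begin{equation}\label{ld}
v\cdot x\prec\frac{\|v\|}{\sqrt n},\qquad v\cdot y\prec\frac{\|v\|}n,\qquad v\cdot z\prec\|v\|_\rho,\qquad z_a'Az_b\prec\|A\|_\rho
\end{equation}
hold, where $a=b$ is allowed. They also hold in every $L^q$, up to a constant. Finally, $\|Z\|\prec1$ and $\|\mc C\|\prec n^{-1/2}$.
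\end{lem}

\begin{proof}
Let $s$ be the number of indices from $[n]$ listed in $\alpha_1,\dots,\alpha_q$, counted with multiplicity. Suppose that at least $u$ of them occur only once. We claim that
\begin{equation}\label{single}
|\E z_{\alpha_1}\cdots z_{\alpha_q}|\le Cn^{-s/2-\lceil u/2\rceil}.
\end{equation}
For $u=0$ this is H\"older's inequality. Otherwise, sum over all values of one index that occurs once. The sum vanishes by (A1). Of its terms, $n-O(1)$ equal our moment, and each of the other $O(1)$ has at least $u-2$ single indices. Induction gives \eqref{single}.

An equality pattern with $b$ distinct indices, exactly $u$ of them single, has $b\le(s+u)/2$. Its total contribution is $O(n^{b-s/2-\lceil u/2\rceil})$, and the exponent is nonpositive. This proves the first bound in \eqref{l1}.

For the second bound we may take $q$ even. If two or more $\alpha_k$ are pairs, the weights supply $1/n$. If exactly one is a pair, then $s$ is odd, so the exponent is at most $-\frac12$, and the weight supplies the rest. If none is a pair, the exponent is an integer. It vanishes only when $u$ is even and all other indices occur twice. For those patterns, the recursion above shows that the moment equals
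\[
(-1)^{u/2}(u-1)!!\,n^{-u/2}\,\E x_1^2\cdots x_{q/2}^2+O(n^{-q/2-u/2-1}).
\]
Moreover $n^{q/2}\E x_1^2\cdots x_{q/2}^2=\E\|x\|^q+O(1/n)=1+O(1/n)$. So the leading terms agree under $\mu$ and $\gamma$.

The last two bounds in \eqref{ld} follow from \eqref{l1} by taking even moments. For the first two, sum $|v_{\alpha_1}\cdots v_{\alpha_q}|$ over one pattern. By Cauchy--Schwarz, summing out the single indices costs $n^{u/2}$. Each remaining index occurs in at least two factors, so repeated use of Cauchy--Schwarz bounds the whole sum by $n^{u/2}\|v\|^q$. Now apply \eqref{single}.

For the operator norms we use the matrix Chernoff bound \cite{Tropp}. If independent $v_a\in\R^m$ satisfy $\|v_a\|^2\le R$ and $\|\sum\E v_av_a'\|\le R$, then $\P(\|\sum v_av_a'\|\ge tR)\le m(e/t)^t$ for $t\ge e$. After truncation this gives $\|Z\|\prec1$. Next, for a set $I$ of rows, condition on $Y_{I^c}$ and apply the bound to $v_a=Y_{I^c}y_a$, $a\in I$. By \eqref{ld} and $\|\Sigma\|=O(n^{-2})$, we get $\|Y_IY_{I^c}'\|\prec n^{-1/2}$. The matrix $\mc C$ is four times the average over $I$ of these blocks. Jensen's inequality for moments finishes the proof.
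\end{proof}

\begin{lem}\label{l.graph}
Let $P$ be a product of boundedly many factors in the rows $z_1,\dots,z_j$, each of one of the following forms:
\[
x_a\cdot x_b,\qquad y_a\cdot y_b\ \ (a\ne b),\qquad z_a'Az_b\ \ (\|A\|_\rho\le1),\qquad v\cdot z_a\ \ (\|v\|_\rho\le1).
\]
Regard factors of the first two forms as $x$-edges and $y$-edges of a graph on $[j]$. Let $q$ be the number of components of this graph. Let $g$ be the number of components with at least two vertices in the subgraph of $y$-edges. Then
\begin{equation}\label{graph}
|\Delta^{\otimes j}P|\le Cn^{-j}\,n^{-(j-q-g)},\qquad j-q-g\ge\max(0,\,j/2-q).
\end{equation}
\end{lem}

\begin{proof}
Expand $P$ in coordinates and bound the entries of $A$ and $v$ by their weights. Each row then carries a positive, permutation invariant measure on its indices, and each edge forces two indices to agree. By \eqref{l1}, each measure has mass $O(1)$. The mass is $O(1/n)$ for each of the $u$ rows that meet no $y$-edge.

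Normalize the measures. Different rows become independent, each $x$-index is uniform on $[n]$, and each $y$-index is a uniform pair. Extend a spanning forest of the $y$-edges to a spanning forest of the graph. It has $j-u-g$ $y$-edges and $u+g-q$ $x$-edges. Removing leaves one at a time, we see that its constraints hold with probability $O(n^{-2(j-u-g)-(u+g-q)})$. Multiplying by $n^{-u}$ gives the bound. The last inequality holds because a component with $j'$ vertices contributes at most $\lfloor j'/2\rfloor$ to $g$.
\end{proof}

\section{Local law}\label{s.local}

For a mixed ensemble with $p_\mu$ rows of law $\mu$, define the $\mathbb I\times\mathbb I$ matrices
\[
B(\zeta):=Z'(\zeta-H)^{-1}Z,\qquad \bar B:=\sqrt c\,\Pi\oplus\frac{p_\mu}d\Sigma .
\]
The matrix $\bar B$ is real. For every row, $\bar Bz=(\sqrt c\,x,b_0y)$ with a scalar $b_0=O(1/n)$.

\begin{pro}\label{p.local}
Let $\varepsilon>0$ and $\theta=\min(\varepsilon/2,1/200)$. Then $\|B(\zeta)-\bar B\|_\rho\prec n^{-\theta}$, simultaneously for all $\zeta$ with
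\[
|\Re\zeta-\lambda_+|\le2n^{-1/2},\qquad n^{-1+\varepsilon}\le\eta:=\Im\zeta\le n^{-1/100}.
\]
\end{pro}

\begin{proof}
By a net argument it suffices to treat a fixed $\zeta$. If all rows are Gaussian, then $B$ vanishes outside the $[n]\times[n]$ block, where it equals $\zeta(\zeta-X'X)^{-1}-I$. By the isotropic law \cite[Theorem 2.4]{BEKYY} on $\one^\perp$, its entries are those of $-(1+\zeta m(\zeta))\Pi$ up to $O_\prec((n\eta)^{-1/2})$. Here $m$ is the Marchenko--Pastur Stieltjes transform for $X'X$. It is $\frac12$-H\"older in $\zeta$ and in the aspect ratio, and it equals $-1/(1+\sqrt c)$ at $\lambda_+$. This proves the Gaussian case.

\emph{Step 1: comparison.} Fix $\alpha,\beta$ and put $\mc X=(B-\bar B)_{\alpha\beta}/(\rho_\alpha\rho_\beta)$. We change the law of the rows from $\gamma$ to $\mu$ one at a time. Let $z$ be the current row, and let the superscript $0$ refer to the ensemble without it. By Schur's formula, $\mc X=\mc X^0+\delta$ under $\gamma$ and $\mc X=\mc X^0+\delta-\delta_0$ under $\mu$, where
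\[
\delta=\frac{(z+B^0z)_\alpha(z+B^0z)_\beta}{\rho_\alpha\rho_\beta\,T},\qquad T=\zeta-\|x\|^2-z'B^0z,\qquad \delta_0=\frac{\Sigma_{\alpha\beta}}{\rho_\alpha\rho_\beta\,d}=O(1/n).
\]
We have $\Im T\ge\eta$, and $\delta_0=0$ unless both $\alpha$ and $\beta$ are pairs. It is enough to prove
\begin{equation}\label{need}
\delta\prec n^{-2\theta},\qquad \Delta\delta-\delta_0\prec n^{-1-\theta},\qquad \Delta(\delta^a\bar\delta^b)\prec n^{-1-(a+b)\theta}\quad(a+b\ge2).
\end{equation}
Indeed, by the binomial formula and Young's inequality, one replacement then changes $\E|\mc X|^{2q}$ by at most $Cn^{-1}(\E|\mc X|^{2q}+n^{1-2q\theta})$. Iteration from the Gaussian case gives $\E|\mc X|^{2q}\le Cn^{1-2q\theta}$ for every $q$.

At each scale $\eta$, we first treat the entries with $\alpha$ or $\beta$ in $[n]$, for all mixed ensembles. We then use the result for the entries indexed by two pairs.

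\emph{Step 2: the scale $\eta=n^{-1/100}$.} We have $\|B^0\|\prec\eta^{-1}$ and $\|B^0e_\alpha\|\prec\rho_\alpha/\eta$. Hence \eqref{ld} gives $\delta\prec n^{-1}\eta^{-3}$. This implies the first and third bounds in \eqref{need}.

Let $\bar T=\zeta-1-N^{-1}\Tr\Pi B^0$, so that $\Im\bar T\ge\eta$. By \eqref{l1} with $q=4$ and the Gaussian variance formula, $x'B^0x$ has conditional variance $O_\prec(n^{-1}\eta^{-2})$. Since $\|Y^0y\|\prec n^{-1/2}$, it follows that $T-\bar T$ is $O_\prec(n^{-1/2}\eta^{-1})$ in conditional $L^2$. Therefore
\[
\Delta\delta=\frac{((I+B^0)\Sigma(I+B^0))_{\alpha\beta}}{\rho_\alpha\rho_\beta\bar T}+O_\prec(n^{-3/2}\eta^{-5})=\frac d{\bar T}\,\delta_0+O_\prec(n^{-3/2}\eta^{-5}).
\]
This settles the entries with $\delta_0=0$. They give $\bar T=d+O_\prec(n^{-\theta})$, which settles the others.

\emph{Step 3: smaller scales.} Suppose the claim is known at $\zeta'=\Re\zeta+\ii\eta'$, where $\eta\le\eta'\le n^{\theta/4}\eta$. The spectral theorem gives
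\[
|B_{\alpha\beta}(\zeta)-B_{\alpha\beta}(\zeta')|\le n^{\theta/4}\,|\Im B_{\alpha\alpha}(\zeta')\Im B_{\beta\beta}(\zeta')|^{1/2}.
\]
Thus $A:=B^0(\zeta)-\bar B^0$ satisfies $\|A\|_\rho\prec\omega:=n^{-3\theta/4}$. Write
\[
T=d+(\zeta-\lambda_+)-(1+\sqrt c)(\|x\|^2-1)-b_0\|y\|^2-z'Az .
\]
Then $T=d+O_\prec(\omega)$, so we may replace $1/T$ by a finite geometric series. The term $b_0\|y\|^2$ is a quadratic form whose matrix has $\|\cdot\|_\rho=O(1)$.

The factor $(z+B^0z)_\alpha/\rho_\alpha$ is a bounded multiple of the \emph{coordinate} $z_\alpha/\rho_\alpha\prec n^{-1/2}$, plus a linear form $v\cdot z$ with $\|v\|_\rho\prec\omega$. The Ward identity gives $\|B^0e_\alpha\|^2\le\|Z^0\|^2|\Im B^0_{\alpha\alpha}|/\eta\prec\rho_\alpha^2/\eta$. Hence also $v\cdot z\prec(n\eta)^{-1/2}\le n^{-\theta}$. This proves the first bound in \eqref{need}.

Let $k=a+b$, and sort the terms of $\delta^a\bar\delta^b$ by their number of coordinate factors.
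\begin{itemize}
\item With no coordinate, Lemma \ref{l.graph} bounds $\Delta$ of the term by $O_\prec(n^{-1}\omega^{2k})$.
\item With one coordinate, one index in the sum \eqref{l1} is pinned. By invariance this gains $1/n$ for an index in $[n]$, where we use the second bound in \eqref{l1}. It gains $O(n^{-2})$ for a pair, where we use the first. In both cases we get $O_\prec(n^{-3/2}\omega^{2k-1})$.
\item With two or more coordinates, the term is pointwise $O_\prec(n^{-1-(2k-2)\theta})$. This suffices for $k\ge2$.
\end{itemize}
Only $z_\alpha z_\beta/(\rho_\alpha\rho_\beta T)$ is left. If $\beta\in[n]$, regard $z_\beta$ as a linear form with $\|e_\beta\|_\rho=1$. The argument for one coordinate then gives $O_\prec(n^{-3/2})$. The case $\alpha\in[n]$ is the same.

If both are pairs, the term has coefficient $(1+b_0)^2$ and vanishes under $\gamma$. The entries already treated, together with $|y'B^0y|\le\|Y^0y\|^2/\eta\prec(n\eta)^{-1}$, give $T=d+O_\prec(n^{-\theta})$. So the mean of the term under $\mu$ is $\delta_0+O_\prec(n^{-1-\theta})$. This proves \eqref{need}. A bounded number of steps reaches $\eta=n^{-1+\varepsilon}$.
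\end{proof}

\section{Row replacement to all orders}\label{s.rep}

Fix $\varepsilon>0$ and a scale $\ell\in[n^{-1+\varepsilon},n^{-1/2}]$. Let $f$ be smooth, with $f(-\infty)=0$ and $|f^{(q)}|\le C_q\ell^{-q}$. Assume that $f'$ is supported in an interval of length $O(\ell)$ within $2n^{-1/2}$ of $\lambda_+$. Let $\phi$ be a fixed bounded function with bounded derivatives of all orders, and put $\Phi:=\phi(\Tr f(H))$.

\begin{pro}\label{p.rep}
There is $\theta'>0$, depending only on $\varepsilon$, with the following property. If $\Delta^{\otimes j}$ acts on a fixed number $j$ of rows and the other rows form a mixed ensemble, then $|\E\Delta^{\otimes j}\Phi|\le Cn^{-j-\theta'j}$.
\end{pro}

\begin{proof}
Let $H^0$ be the minor without the $j$ rows, and let $Z,X,Y,\mc C$ now refer to these rows. By Proposition \ref{p.local}, we may condition on a minor for which $A(\zeta):=B^0(\zeta)-\bar B^0$ obeys $\|A(\zeta)\|_\rho\le\omega:=n^{-2\theta'}$ whenever $\Re\zeta\in\operatorname{supp}f'$ and $n^{-1+\varepsilon/2}\le\Im\zeta\le\ell$. The Schur complement of $\zeta-H^0$ in $\zeta-H$ is $T(\zeta)=d(I-\mc E_0-\mc E_1(\zeta))$, where
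\begin{equation}\label{schur}
d\,\mc E_0=(1+\sqrt c)(XX'-I)+\mc C+b_0YY',\qquad d\,\mc E_1=(\lambda_+-\zeta)I+ZA(\zeta)Z' .
\end{equation}
By \eqref{ld}, $\|\mc E_0\|\prec n^{-1/2}$ and $\|\mc E_1\|\prec\omega$ in this region.

Since $\Im T\ge\Im\zeta$, the principal branch of $\Tr\log T$ is analytic in the upper half-plane. Near the real axis it is $O(\log(n/\Im\zeta))$ with high probability. For almost every $t$, the numbers of eigenvalues of $H$ and $H^0$ above $t$ differ by the number of negative eigenvalues of $T(t)$. Hence
\[
\Tr f(H)-\Tr f(H^0)=\frac1\pi\Im\int f'(t)\Tr\log T(t+\ii0)\,\dd t .
\]
We may subtract the real constant $\Tr\log(d(I-\mc E_0))$ from $\Tr\log T$. Apply Stokes' formula to the extension $\chi(\eta/\ell)\sum_{q\le M}f^{(q+1)}(t)(\ii\eta)^q/q!$ of $f'$, where $\chi$ is a cutoff and $M$ is large. Its $\bar\partial$-derivative is $O(\ell^{-2}(\eta/\ell)^M)$, so the region $\eta\le n^{-1+\varepsilon/2}$ is negligible. Up to a negligible error,
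\[
\Tr f(H)-\Tr f(H^0)=\Im\int\big[\Tr\log(I-\mc E_0-\mc E_1(\zeta))-\Tr\log(I-\mc E_0)\big]\,\nu(\dd\zeta),
\]
where $\nu$ is a complex measure of bounded total variation on the region above. The right side is $O_\prec(\omega)$.

Expand the logarithms, and expand $\phi$ around $\Tr f(H^0)$, to a large fixed order. This writes $\Phi$, up to a negligible error, as a bounded integral of monomials. Each monomial is a product over closed walks on $[j]$ of entries of $\mc E_0$, $\mc E_1$ and $\bar{\mc E}_1$. Every walk has at least one step of the last two kinds. Suppose there are $t$ such steps in total.

The monomial is killed by $\Delta^{\otimes j}$ unless the walks visit every row. Cutting the walks at the $t$ steps leaves $t$ arcs, each within one component of the graph in Lemma \ref{l.graph}. So $q\le t$, and that lemma gives the bound $C\omega^qn^{-j-(j-q-g)}\le Cn^{-j}\omega^{j/2}$.
\end{proof}

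For a set $I$ of rows, let $\Delta_I\Phi$ be the integral of $\Phi$ with $\Delta$ on the rows in $I$ and $\gamma$ on all others.

\begin{cor}\label{c.berg}
In a mixed ensemble, for every fixed $L$,
\[
\E\Phi=\sum_{|I|<L}\Delta_I\Phi+O(n^{-\theta'L}),
\]
where $I$ runs over sets of rows of law $\mu$.
\end{cor}

\begin{proof}
Write $\mu=\gamma+\Delta$ in one row after another, and stop as soon as $L$ factors $\Delta$ have appeared. There are $O(n^L)$ stopped terms, and Proposition \ref{p.rep} applies to each.
\end{proof}

\begin{lem}\label{l.cluster}
For every $D$ there is $r_0$ such that, for $|E-\lambda_+|\le n^{-1/2}$, a mixed ensemble has more than $r_0$ eigenvalues within $n^{-9/10}$ of $E$ with probability $O(n^{-D})$.
\end{lem}

\begin{proof}
Suppose first that all rows are Gaussian. Let $I_1$ and $I_2$ be the intervals centered at $E$ with radii $2n^{-9/10}$ and $2n^{-4/5}$. Let $\mc N_1,\mc N_2$ count the eigenvalues in them. The local law \cite[Theorem 2.4]{BEKYY} bounds the error in the Stieltjes transform by $O_\prec(1/(n\eta))$. At $\eta=n^{-3/4}$ this gives $\sum_i\eta^2/((E-\lambda_i)^2+\eta^2)\prec1$. In particular $\mc N_2\prec1$.

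List the nonzero eigenvalues in random order. Given the others, one of them has density proportional to $t^ae^{-Nt/2}\prod_i|t-\lambda_i|$, with $a=O(n)$. On $I_2$ write this as $|P(t)|e^{U(t)}$, where the polynomial $P$ collects the zeros within $\eta$ of $E$. Then $\deg P\prec1$ and $U''\prec\eta^{-2}$. So $U$ is within $O(1)$ of an affine function on $I_2$.

For $t\in I_1$, it follows that $U\ge U(t)-C$ on one of the two intervals of length $n^{-4/5}$ adjacent to $t$. By Markov's inequality for polynomials, $|P(t)|$ is at most $C(1+\deg P)^2$ times the average of $|P|$ on that interval. Thus, with high probability, the conditional probability of $I_1$ is at most $n^{-1/20}$ times that of $I_2$. For falling factorials, this gives, up to negligible errors,
\[
\E(\mc N_1)_r\le n^{-1/20}\,\E\,\mc N_2(\mc N_1)_{r-1}\le n^{-1/30}\,\E(\mc N_1)_{r-1}.
\]
Hence $\P(\mc N_1\ge r)=O(n^{-r/30})$.

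In general, let $0\le f\le1$ be supported in $I_1$ and equal to $1$ on its middle half. Let $\phi$ increase from $0$ to $1$ on $[r_0,r_0+1]$. Apply Corollary \ref{c.berg} with $\theta'L\ge D$. By interlacing and the Gaussian case, each $\Delta_I\Phi$ is $O(n^{-(r_0-L)/30})$. Now take $r_0$ large.
\end{proof}

\section{Removal of the smoothing}\label{s.smooth}

Fix a smooth monotone $f$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Fix a smooth monotone $\phi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a symmetric matrix $M$ of any size, put $\Psi(M):=\phi(\Tr f(M))$. Then
\begin{equation}\label{sand}
\one(\lambda_1(M)\le-1)\le\Psi(M)\le\one(\lambda_1(M)<0).
\end{equation}
In this section $k:=\lceil n^{1/2000}\rceil$ and $\ell:=k^{1/6}/n$.

\begin{pro}\label{p.smooth}
For every $D$ there is $m$ such that, for mixed ensembles and $|E-\lambda_+|\le n^{-1/2}$,
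\[
F_H(E)=\sum_{i=1}^m(-1)^{i+1}\binom mi\,\E\Psi\Big(\frac{H-E}{i\ell}\Big)+O(n^{-D}).
\]
\end{pro}

It will matter in Section \ref{s.proof} that $\ell$ does not depend on $D$.

\subsection{Reduction to a matrix of bounded size}

Remove $2k$ rows and condition on the others. As before, $H^0$ is the minor, and $Z,X,Y,\mc C$ refer to the removed rows. If $\lambda_1(H^0)>E$, both sides of the conditional identity vanish by interlacing. So assume $\lambda_1(H^0)\le E$.

By Lemma \ref{l.cluster} and the pigeonhole principle, outside an event of probability $O(n^{-D})$ there is $L_*\asymp n^{-19/20}$ with two properties. At most $r_0$ eigenvalues of $H^0$ lie within $L_*$ of $E$, and all others are at distance at least $10L_*$ from $E$. Let $\Lambda$ be the $r\times r$ diagonal matrix of the former, and let $U$ hold their eigenvectors. Put $V=(Z^0)'U$, with blocks $V_x$ and $V_y$. Define $A$ by
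\[
B^0(\zeta)=V(\zeta-\Lambda)^{-1}V'+\bar B^0+A(\zeta).
\]
Then
\begin{equation}\label{good}
\sup_{|\zeta-E|\le3L_*}\|A(\zeta)\|_\rho\prec k^{-10},\qquad |V_{\alpha i}|\prec\frac{\rho_\alpha}{\sqrt n},\qquad V_x'V_x=\lambda_+I+O_\prec(n^{-1/2}).
\end{equation}
For the first bound, compare with $\zeta_0=E+\ii L_*$. For an eigenvalue $\lambda$ in $\Lambda$, we have $|\zeta_0-\lambda|^{-1}\le C|\Im(\zeta_0-\lambda)^{-1}|$. For any other eigenvalue, the same quantity bounds $|(\zeta-\lambda)^{-1}-(\zeta_0-\lambda)^{-1}|$. Hence $\|A(\zeta)\|_\rho\le C\|B^0(\zeta_0)-\bar B^0\|_\rho\prec n^{-1/200}$. The second bound follows from $V_{\alpha i}^2\le\eta|\Im B^0_{\alpha\alpha}(\Lambda_{ii}+\ii\eta)|$ with $\eta=n^{-1+\varepsilon}$. The third follows from $V_x'V_x=\Lambda-U'\mc C^0U$.

From now on we fix a minor for which \eqref{good} holds with a sufficiently small exponent in $\prec$. Define the $2k\times2k$ matrix $T(\zeta)$ as in \eqref{schur}, with the present $A$. Then $\|T-dI\|\prec k^{-9}$. Schur's formula gives
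\[
U'(\zeta-H)^{-1}U=(\zeta-\Lambda-\Xi(\zeta))^{-1},\qquad \Xi(\zeta):=V'Z'T(\zeta)^{-1}ZV,
\]
where $U$ is padded with zeros. We have $\|\Xi\|\prec k/n$, which is much smaller than $L_*$.

The determinant of $\zeta-H$ is the product of $\det T$, $\det(\zeta-\Lambda-\Xi)$, and the factors $\zeta-\lambda$ over the other eigenvalues of $H^0$. By the argument principle, $H$ has exactly $r$ eigenvalues in $|\zeta-E|<3L_*$, with high probability. It has none to the right of this disc, because all three blocks are positive definite at $\zeta=E+3L_*$. If $r=0$ there is nothing more to prove. Otherwise set
\begin{equation}\label{defM}
P_q:=\frac1{2\pi\ii}\oint_{|\zeta-E|=3L_*}(\zeta-E)^q(\zeta-\Lambda-\Xi(\zeta))^{-1}\dd\zeta,\qquad \mc M:=nP_0^{-1/2}P_1P_0^{-1/2}.
\end{equation}
Let $O$ be the $r\times r$ matrix of overlaps between $U$ and the top $r$ eigenvectors of $H$. Then $P_0=OO'$ and $P_1=O\,\mathrm{diag}(\lambda_i(H)-E)\,O'$, and $P_0$ is close to $I$. So $P_0^{-1/2}O$ is orthogonal, and the eigenvalues of $\mc M$ are $n(\lambda_i(H)-E)$ for $i\le r$. We put $\mc M=0$ on the exceptional event.

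The inverses and square roots above are given by power series with polynomially small ratios. Hence, with high probability, $\mc M$ differs negligibly from a polynomial of bounded degree in the removed rows.

\subsection{Decay of the characteristic function}

\begin{lem}\label{l.cf}
For every $D_1$, the conditional expectation of $\exp(\ii\Tr\Theta\mc M)$ is negligible, uniformly over real symmetric $\Theta$ with $k^{-1/3}\le\|\Theta\|\le n^{D_1}$.
\end{lem}

The source of the decay is the following fact.

\begin{lem}\label{l.osc}
Let $\sigma$ consist of at most $n^2$ independent uniform signs, and let $R$ be a real polynomial in $\sigma$ of bounded degree. Suppose that, for some fixed $\delta>0$, the real vector $a$ satisfies
\[
\|a\|_\infty\le1,\qquad \|a\|\ge n^\delta,\qquad \|R\|_{L^2}\le n^{-\delta}\|a\|.
\]
Then $\E\exp(\ii a\cdot\sigma+\ii R)$ is negligible.
\end{lem}

\begin{proof}
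Put each index in a set $I$ independently with probability $n^\delta/\|a\|^2$. Let $R_I$ be the sum of the multilinear monomials of $R$ that meet $I$. The sum $\sum_Ia_l^2$ has mean $n^\delta$ and variance at most $n^\delta$, and $\|R_I\|_{L^2}^2$ has mean $O(n^{-\delta})$. So we can fix $I$ with $\sum_Ia_l^2\ge n^\delta/2$ and $\|R_I\|_{L^2}\le Cn^{-\delta/2}$.

Bonami's inequality \cite[Theorem 9.21]{OD} states that $\|R_I\|_{L^q}\le(q-1)^{\deg R/2}\|R_I\|_{L^2}$ for $q\ge2$. We may therefore replace $e^{\ii R_I}$ by a Taylor polynomial of fixed order. Each of its monomials involves only boundedly many signs. Averaging over the other signs in $I$ gives a product of factors $\cos a_l$, which is $O(\exp(-n^\delta/4))$. The number of monomials and their coefficients are polynomially bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.cf}]
Put $\hat\Theta=\Theta/\|\Theta\|$. Choose the integer $j\ge0$ for which $\tau:=\|\Theta\|n^{-j/2}$ satisfies
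\begin{equation}\label{tau}
k^{-1/3}\le\tau<k^{-1/3}n^{1/2}.
\end{equation}
Then $j\le2D_1+1$. Let $k_1=\lceil k^{1/(20j+20)}\rceil$.

\emph{Step 1: transpositions.} Choose a uniform pairing of $[n]$, leaving one point out if $n$ is odd. For its $l$-th pair $\{i,i'\}$, set
\[
\chi_{al}:=\sqrt{n/2}\,(x_{ai}-x_{ai'}),\qquad v_l:=\sqrt{n/2}\,(V_{i\cdot}-V_{i'\cdot})\in\R^r .
\]
Both are $O_\prec(1)$. Applying the transposition $(i\,i')$ to the row $z_a$ changes the sign of $\chi_{al}$. Up to terms unchanged by all these transpositions,
\begin{equation}\label{pairs}
x_a\cdot x_b=\frac1n\sum_l\chi_{al}\chi_{bl},\qquad \xi_a:=\sqrt n\,V_x'x_a=\frac1{\sqrt n}\sum_l\chi_{al}v_l .
\end{equation}
We apply transpositions according to independent uniform signs $\sigma_{al}$. This preserves the law of the rows. Each coordinate of $z_a$ is a polynomial of degree at most two in these signs.

We need a nondegeneracy property. Suppose $u\in\R^n$ has zero sum, $\|u\|\ge\frac12$ and $\|u\|_\infty\prec n^{-1/2}$, and permute it uniformly. Call a pair \emph{active} if $\sqrt{n/2}\,|u_i-u_{i'}|\ge\frac14$. Reveal up to $n^{1-\delta}$ pairs one at a time, for any small $\delta>0$. At each step the next normalized difference is $O_\prec(1)$ and has conditional second moment at least $\frac14-o(1)$. So the next pair is active with conditional probability $\succ1$. Consequently, in any prescribed set of at least $k_1$ pairs, the proportion of active pairs is $\succ1$.

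Apply this first to $u=V_xe$, with $e$ in a $1/n$-net of the unit sphere. Then apply it to $u=x_a$ on the pairs just found. We obtain
\begin{equation}\label{nondeg}
\sum_l\chi_{al}^2\langle v_l,e\rangle^2\succ n\qquad\text{for all $a$ and all unit vectors $e\in\R^r$},
\end{equation}
where $l$ runs over any prescribed set of at least $n/5$ pairs.

\emph{Step 2: the chain.} Assume for now that $j\ge1$. Choose disjoint layers $\mc L_0,\dots,\mc L_j$. Even layers consist of removed rows and odd layers consist of pairs. The layer $\mc L_0$ has $k$ elements, and each of the others has $k_1$. For $1\le i\le j$, let $\sigma^i$ be the block of signs between $\mc L_{i-1}$ and $\mc L_i$. Let $\sigma^0$ be the block of signs between $\mc L_0$ and the pairs outside all layers. Only these signs are used.

Let $\partial_i$ be the difference obtained by replacing $\sigma^i$ with an independent copy. For every real function $\mc F$ of the rows, $j$ applications of Cauchy--Schwarz give
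\begin{equation}\label{weyl}
|\E e^{\ii\mc F}|^{2^j}\le\E\,\big|\E_{\sigma^0}\exp(\ii\,\partial_1\cdots\partial_j\mc F)\big| .
\end{equation}
Let $\Gamma_i$ be the $\mc L_{i-1}\times\mc L_i$ matrix of the differences $\partial_i\chi$. Define $e:\mc L_j\to\R^r$ by $e_l=\hat\Theta v_l$ if $j$ is odd. If $j$ is even, put $e_b=\hat\Theta\xi_b$, computed before the transpositions are applied. Set $\vartheta:=\Gamma_1\cdots\Gamma_je$, which does not depend on $\sigma^0$. We claim that
\begin{equation}\label{chain}
\partial_1\cdots\partial_j\Tr\Theta\mc M=C_j\tau\Big(\sum_{a\in\mc L_0}\langle\xi_a,\vartheta_a\rangle+O_\prec(k^{-3})\Big),\qquad C_j=\frac2d\Big(\frac{1+\sqrt c}d\Big)^{\lfloor j/2\rfloor}.
\end{equation}

\emph{Step 3: proof of \eqref{chain}.} Let $s_i\in\{0,1\}$ indicate which copy of $\sigma^i$ is used. A function on $\{0,1\}^j$ has a unique form $\sum_If_I\prod_{i\in I}s_i$, and $\partial_1\cdots\partial_j$ extracts $f_{[j]}$. Give it the norm
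\[
\|f\|_*:=\sum_I|f_I|\prod_{i\in I}\varrho_i,\qquad \varrho_1=\frac{\sqrt n}{k^2},\qquad \varrho_i=\frac{\sqrt n}{k_1^2}\quad(i\ge2).
\]
This norm is submultiplicative, because $s_i^2=s_i$ and $\varrho_i\ge1$. For matrices we add the norms of the entries.

Each row meets at most two blocks, so it has the form
\[
z_a(s)=z_a+s_i\delta_{a,i}+s_{i+1}\delta_{a,i+1}+s_is_{i+1}\delta^{(2)}_a .
\]
A first difference $\delta_{a,i}$ has $O(k_1)$ nonzero $x$-coordinates and $O(k_1n)$ nonzero $y$-coordinates. The second difference has only $O(k_1^2)$ nonzero coordinates. They are $y$-coordinates with one index in each of the two adjacent layers. We now estimate the ingredients of $\Xi$.

(a) The sum $\sum_\alpha\rho_\alpha|\cdot_\alpha|$ is $O_\prec(k_1n^{-1/2})$ for a first difference and $O(k_1^2n^{-3/2})$ for a second. Also $\|Az_b\|_\rho\prec k^{-10}$ by \eqref{ld}. Hence $\|z_a(s)'Az_b(s)\|_*\prec k^{-10}$.

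(b) For $a\ne b$, we have $\|y_a(s)\cdot y_b(s)\|_*\prec n^{-1/3}$. Indeed, the constant term is $O_\prec(1/n)$. By \eqref{ld}, the product of a first difference of one row with the other row, or with its first difference, is $O_\prec(k_1n^{-3/2})$. Its weight is at most $n$. A term with one second difference is $O(k_1^2n^{-2})$ and has weight at most $n^{3/2}$. Two second differences have disjoint supports unless $a$ and $b$ lie in the same layer, and in that case the weight is at most $n$.

(c) We have $\|\sqrt n\,V_y'y_a(s)\|_*\prec n^{-1/3}$. The entries of $V_y$ are $O_\prec(1/n)$. Applying \eqref{ld} to the restriction of $V_y$ to the relevant support, we find that $V_y'y_a$, its first differences and its second difference are $O_\prec(n^{-1})$, $O_\prec(k_1n^{-3/2})$ and $O_\prec(k_1^2n^{-2})$.

(d) By \eqref{pairs}, $\|\xi_a(s)\|_*\prec1$. The lengths $\|x_a\|$ and $\|y_a\|$ do not depend on $s$. Up to $O_\prec(n^{-1/3})$ in each entry, $XX'-I$ equals the symmetric matrix $\mc N$ whose only nonzero blocks are
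\[
\mc N_{\mc L_{i-1},\mc L_{i+1}}=\frac{s_is_{i+1}}n\,\Gamma_i\Gamma_{i+1}\qquad(i\text{ odd})
\]
and their transposes. We have $\|\mc N\|_*\prec1/k_1$.

Let $\xi$ be the matrix with rows $\xi_a(s)$. By (a)--(d) and the Neumann series,
\[
\|n\Xi(\zeta)-\Xi_0\|_*\prec k^{-6},\qquad \Xi_0:=\xi'\big(d-(1+\sqrt c)\mc N\big)^{-1}\xi,\qquad \|\Xi_0\|_*\prec k^2 .
\]
The matrix $\Xi_0$ does not depend on $\zeta$. If $\Xi$ were equal to $\Xi_0/n$, then \eqref{defM} would give $P_0=I$ and $P_1=\Lambda-E+\Xi_0/n$. On the contour the resolvents have $\|\cdot\|_*=O(1/L_*)$. So the true $P_0$ and $P_1$ differ from these values by $O_\prec(k^{-6}/(nL_*))$ and $O_\prec(k^{-6}/n)$. Since $\|P_1\|_*=O(L_*)$, we obtain
\begin{equation}\label{Mapprox}
\|\mc M-n(\Lambda-E)-\Xi_0\|_*\prec k^{-6}.
\end{equation}
The coefficient of $s_1\cdots s_j$ in the error is $O_\prec(k^{-6}/\prod\varrho_i)=O_\prec(k^{-3}n^{-j/2})$.

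Finally, expand $\Xi_0$ in powers of $\mc N$. A term in which some $s_i$ is repeated gains a factor $1/\varrho_i$ in norm and joins the error. In any other term, the factors $\mc N$ form a monotone walk through the even layers, and each end factor $\xi$ supplies at most one more $s_i$. To collect all of $s_1,\dots,s_j$, the walk must run from $\mc L_0$ to the last even layer, in one of two directions. The end factor in $\mc L_0$ is then $\xi_a$ at $s=0$. The other end supplies $s_j$ exactly when $j$ is odd. When $j$ is even, the transpositions change $\xi_b$, $b\in\mc L_j$, by only $O_\prec(k_1n^{-1/2})$. This proves \eqref{chain}.

\emph{Step 4: the chain does not degenerate.} Clearly $|\vartheta_a|\prec k_1^j$. We show that $|\vartheta_a|\succ1$ for a proportion $\succ1$ of $a\in\mc L_0$.

First, $\max|e|$ is bounded below by a constant with high probability. For odd $j$ this follows from Step 1. For even $j$ it follows from the Paley--Zygmund inequality, \eqref{ld}, \eqref{good}, and the independence of the rows in $\mc L_j$.

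Next, let $u=\Gamma_{i+1}\cdots\Gamma_je$, and let $|u|$ be maximal at $b\in\mc L_i$. By Step 1 and the independence of the rows, a proportion $\succ1$ of $a\in\mc L_{i-1}$ are joined to $b$ by an entry with $|\chi|\ge\frac14$. This holds for all $b$ simultaneously. Condition on everything except the two copies of $\sigma^i$. The entries of $\Gamma_i$ are then independent, and $(\Gamma_i)_{ab}$ takes each of the values $\pm2\chi$ with probability $\frac14$. Given the other entries, one of these two values makes $|(\Gamma_iu)_a|\ge|u_b|/2$. These events are independent in $a$, so with high probability they occur for a proportion $\succ1$ of $\mc L_{i-1}$. Descending induction on $i$ proves the assertion.

\emph{Step 5: conclusion.} By \eqref{pairs}, the main term of \eqref{chain} is an affine function of $\sigma^0$. Its coefficients are $\mathsf a_{al}=C_j\tau n^{-1/2}\chi_{al}\langle v_l,\vartheta_a\rangle$. By \eqref{tau}, \eqref{nondeg} and Step 4,
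\[
\|\mathsf a\|_\infty\prec k^{-1/3}k_1^j\prec k^{-1/4},\qquad \|\mathsf a\|\succ\tau\sqrt k\ge k^{1/6}.
\]
Replace $\mc M$ by its polynomial approximation. The remainder in \eqref{chain} is then a polynomial of bounded degree in $\sigma^0$, with $L^2(\sigma^0)$-norm $O_\prec(\tau k^{-3})$. Lemma \ref{l.osc} and \eqref{weyl} finish the case $j\ge1$.

For $j=0$, the estimate \eqref{Mapprox} holds with $\Xi_0=d^{-1}\sum_a\xi_a\xi_a'$. Let $\sigma^1$ and $\sigma^0$ be the signs between $\mc L_0$ and the first and second halves of the pairs. Up to a term independent of $\sigma^0$, the difference $\partial_1\Tr\Theta\mc M$ is again given by the right side of \eqref{chain}, now with $\vartheta_a=\hat\Theta\,\partial_1\xi_a$. Here $|\vartheta_a|\prec1$. By \eqref{nondeg}, Paley--Zygmund and independence, $|\vartheta_a|\succ1$ for a positive proportion of $a$. We conclude as before, using \eqref{weyl} with one difference.
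\end{proof}

\subsection{Extrapolation}

\begin{proof}[Proof of Proposition \ref{p.smooth}]
Let $\psi$ be a Schwartz function on symmetric $r\times r$ matrices whose Fourier transform has compact support and equals $1$ on $\{\|\Theta\|\le1\}$. Let $\nu$ be the conditional law of $\mc M/k^{1/3}$. It is supported in a ball of radius $n$. By Lemma \ref{l.cf}, the Fourier transform of $\nu-\nu*\psi$ is negligible on every ball of polynomial radius.

Consider the test functions $\Psi(M/t)$ and $\Psi(M/t-I)$ with $n^{-D}\le t\le1$. Cut them off smoothly at radius $n^2$ and apply Fourier inversion. This shows that their integrals against $\nu$ and $\nu*\psi$ differ negligibly.

Put $\mc I(t)=\int\Psi(M/t)\,(\nu*\psi)(M)\,\dd M$, and let $\mc I(0)$ be the integral of $\nu*\psi$ over $\{\lambda_1(M)<0\}$. The integral of $|\nu*\psi|$ over $\{|\lambda_1(M)|\le t\}$ is $O(t)$, as one sees by integrating first in the direction of the identity. So \eqref{sand} with $t=n^{-D}$ shows that the conditional probability of $\{\lambda_1(H)\le E\}$ is $\mc I(0)+O(n^{-D})$. The conditional expectation of $\Psi((H-E)/(i\ell))$ is $\mc I(ik^{-1/6})$, up to a negligible error.

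We claim that $\mc I$ is smooth on the closed interval $[0,1]$, with $|\mc I^{(m)}|\le C_mn^{C'}$, where $C'$ depends only on $r$. In eigenvalue coordinates,
\[
\mc I(t)=\int_{0>\lambda_1>\dots>\lambda_r}\Psi(\lambda/t)\,q(\lambda)\,\dd\lambda,\qquad q(\lambda)=C_r\prod_{i<i'}(\lambda_i-\lambda_{i'})\int_{O(r)}(\nu*\psi)(O\lambda O')\,\dd O .
\]
Every derivative of $q$ is $O(n^{r^2})$ and decays rapidly for $|\lambda|\ge2n$. Split the domain according to the number $b$ of coordinates in $(-t,0)$. Substitute $\lambda_i=tu_i$ for $i\le b$ and $\lambda_i=-t-u_i$ for $i>b$. The domain of $u$ and the value of $\Psi$ no longer depend on $t$, and the Jacobian is $t^b$. Differentiating under the integral proves the claim.

The $m$-th forward difference of $\mc I$ at $0$ with step $k^{-1/6}$ is therefore $O(n^{C'}k^{-m/6})$. Take $m$ large and average over the minor.
\end{proof}

\section{The Wishart matrix with a prescribed corner}\label{s.wishart}

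Put $\sD:=N^{-1}\partial_E$. We will use the Landau--Kolmogorov interpolation inequality
\[
\|g^{(i)}\|_\infty\le C\|g\|_\infty^{1-i/m}\big(\|g\|_\infty+\|g^{(m)}\|_\infty\big)^{i/m},\qquad i\le m,
\]
valid on intervals whose length is bounded below.

\begin{lem}\label{l.FW}
On compact subsets of $(0,\infty)$, we have $\sD^iF_W=O(n^{-i/3+\varepsilon})$ for every $i$ and every $\varepsilon>0$. For $i\ge1$, this derivative is negligible when $|E-\lambda_+|\ge n^{-2/3+\varepsilon}$.
\end{lem}

\begin{proof}
Consider a positive function of a standard Gaussian vector in $\R^q$ that is homogeneous of degree two. It is a $\chi^2_q$ variable times an independent factor. So the $i$-th derivative of its distribution function is $O(q^{i/2})$ on compact subsets of $(0,\infty)$. In particular $\sD^iF_W=O(1)$.

By bidiagonalization \cite{DE}, $\lambda_1(W)^{1/2}$ has the law of the top eigenvalue $s$ of a Jacobi matrix with zero diagonal and independent off-diagonal entries $N^{-1/2}(\chi_N,\chi_{p-1},\chi_{N-1},\chi_{p-2},\dots)$. Let $b=\lceil n^{1/3+\varepsilon}\rceil$. Deleting the first $2b$ rows and columns leaves the model $\mc J$ with dimensions $(p-b,N-b)$. By \cite[Theorem 2.10]{BEKYY}, both top eigenvalues lie within $O_\prec(n^{-2/3})$ of their deterministic edges. So $s-\mc J\ge\delta\asymp b/n$ with high probability.

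The entries of $(s-\mc J)^{-1}$ at distance $b$ or more from the diagonal are therefore $O(\delta^{-1}e^{-b\sqrt\delta/C})$, by the decay estimate for inverses of positive band matrices \cite{DMS}. Hence the top eigenvector is negligible beyond its first $4b$ coordinates, and $s$ differs negligibly from the top eigenvalue of the $4b\times4b$ corner. That corner depends on only $O(bn)$ Gaussian variables. Thus $F_W$ differs negligibly from a function whose $i$-th derivative is $O((bn)^{i/2})$. Interpolation gives the first claim. The second follows from $|\lambda_1(W)-\lambda_+|\prec n^{-2/3}$ and interpolation.
\end{proof}

Fix $j$. Let $\mc G(E,S)\equiv\mc G_j(E,S)$ be the conditional probability of $\{\lambda_1(W)\le E\}$, given that the upper left $j\times j$ corner of $W$ equals $S$. Put $m=p-j$, and let $G$ now denote the other $m$ rows. By rotation invariance,
\begin{equation}\label{Gdef}
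\mc G(E,S)=\P\big(G'G\le(E-S)\oplus EI_{N-j}\big).
\end{equation}
This depends only on the eigenvalues of $S$. Let $\nabla$ be the gradient on symmetric matrices for the trace inner product, and put $(\Div M)_{ab}=\sum_e\nabla_{ae}M_{eb}$.

\begin{lem}\label{l.pde}
For $0<S<E$,
\begin{equation}\label{pde}
Q\,\nabla\mc G+E\,(\sD\mc G)\,I=-N^{-1}\mc A\mc G,\qquad Q:=(I-S)(E-S)+cS,
\end{equation}
where
\[
\mc A\mc G:=2\Div\big(S(E-S)\nabla\mc G\big)-(j+1)(E-S)\nabla\mc G-jS\nabla\mc G+\Tr(S\nabla\mc G)\,I .
\]
Moreover, $\sD^i\nabla^q\mc G=O(1)$ for all $i,q$, on compact sets where $S\ge0$ and where $E-S$ and $Q$ are uniformly positive.
\end{lem}

\begin{proof}
Let $\iota$ be the indicator of $\{\lambda_1(W)\le E\}$, and let $\mc B$ be the $j\times m$ off-diagonal block of $W$. In the coordinates of \eqref{Gdef}, $\mc B\mc B'=S^{1/2}G_0'G_0S^{1/2}$, where $G_0$ consists of the first $j$ columns of $G$. Differentiate \eqref{Gdef} under the substitutions $G_0\to G_0(I+tM)$, with $M$ symmetric, and $G\to(1+t)G$. Comparing with the change in the Gaussian density gives
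\begin{align*}
\E[\iota\,\mc B\mc B'\mid S]&=\frac mNS\mc G+\frac2NS(E-S)\nabla\mc G,\\
\E[\iota\Tr GG'\mid S]&=m\mc G-\frac2N\big(E\partial_E\mc G+\Tr S\nabla\mc G\big).
\end{align*}
A rotation of row $a\le j$ into row $b>j$ preserves both the law of $W$ and $\iota$. Apply its generator to $\psi(S)W_{eb}$, where $\psi$ is a test function and $e\le j$, and sum over $b$. This gives
\[
\E\,\iota\big[2\nabla\psi\,\mc B\mc B'+\psi\,(\Tr GG'\cdot I-mS)\big]=0 .
\]
The density $\pi$ of $S$ satisfies $2\nabla\pi=((N-j-1)S^{-1}-N)\pi$. Integration by parts yields
\[
2\pi^{-1}\Div\big(\pi\,\E[\iota\,\mc B\mc B'\mid S]\big)=\E[\iota\Tr GG'\mid S]\,I-mS\mc G .
\]
Insert the two formulas above, and use $\Div S=\frac{j+1}2I$ and $m/N=c-j/N$. The terms $m(I-S)\mc G$ cancel, and \eqref{pde} remains.

For the bounds, note that \eqref{Gdef} is the probability of $\{G'G\le I\}$ when the rows have precision matrix $N((E-S)\oplus EI)$. Under complex perturbations $|\delta E|\le1/N$ and $\|\delta S\|\le N^{-1/2}$, this Gaussian density stays bounded in $L^1$. Cauchy's estimate gives $\sD^i\nabla^q\mc G=O(N^{q/2})$.

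Now solve \eqref{pde} for $\nabla\mc G$ and substitute it repeatedly into $\sD^i\nabla^q\mc G$. Each substitution either lowers the order in $\nabla$, or gains $1/N$ and raises that order by at most one. Stop when no $\nabla$ is left, or after $q$ gains. In both cases the resulting term is $O(1)$.
\end{proof}

Let $U=S-I$, and define
\begin{equation}\label{h}
h(u):=\int_0^u\frac{E\,\dd t}{c-(E-1-c)t+t^2},\qquad h'(0)=\frac Ec,\qquad h''(0)=\frac{E(E-1-c)}{c^2}.
\end{equation}
Then $EQ^{-1}=h'(U)$.

\begin{pro}\label{p.corner}
For $E$ near $\lambda_+$ and $\|U\|\le n^{-1/3}$, there is an expansion
\begin{equation}\label{corner}
\mc G_j(E,S)\sim F_W(E)+\sum_{l\ge0,\ i\ge1}N^{-l}P_{l,i}(U)\,\sD^iF_W(E),
\end{equation}
in the sense that truncation in $l$ and in the degree in $U$ leaves a finite sum with negligible error. Each $P_{l,i}$ is a formal series of products of at most $l+i$ traces of powers of $U$. Its coefficients depend on $j$ and are polynomials in $E$ and $c^{\pm1}$. Moreover,
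\begin{equation}\label{P0}
1+\sum_{i\ge1}P_{0,i}(U)t^i=\exp(-t\Tr h(U)).
\end{equation}
\end{pro}

\begin{proof}
By Lemma \ref{l.pde}, we may replace $\mc G$ by a Taylor polynomial $\sum_qg_q$ in $U$, where $g_q$ is homogeneous of degree $q$. All $\sD$-derivatives of its coefficients are bounded. Multiplying \eqref{pde} by $UQ^{-1}$ and taking the trace gives the identity of formal series
\[
\sum_q q\,g_q=-\Tr(Uh'(U))\,\sD\mc G-N^{-1}\Tr(UQ^{-1}\mc A\mc G).
\]
It expresses $g_q$ through $\sD g_0,\dots,\sD g_{q-1}$ and $N^{-1}g_1,\dots,N^{-1}g_{q+1}$. Iterating, we express $g_q$ to any order in $1/N$ as a finite combination of $N^{-l}\sD^ig_0$ with $i\ge1$.

Each of the two operations on the right adds at most one trace factor. For $\mc A$ this follows from $\nabla\Tr U^q=qU^{q-1}$ and $2\Div U^q=\sum_{a+b=q-1}(U^{q-1}+U^b\Tr U^a)$. When $\sD$ falls on a coefficient, it produces a factor $1/N$. So at order $N^0$ the recursion is that of $\nabla\mc G=-h'(U)\sD\mc G$ with $\sD$ treated as a scalar. This gives \eqref{P0}.

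It remains to replace $g_0$ by $F_W$. We have $F_W=\E\,\mc G(E,S)$, where $S$ is a Wishart corner. A moment of $U$ of degree $q$ is a polynomial in $1/N$ of size $O(N^{-q/2})$. Hence, up to a negligible error, $F_W=(1+N^{-1}\mc P)g_0$, where $\mc P$ is a differential operator in $\sD$ without constant term. By interpolation, the error stays negligible after applying $\sD^i$. Invert $1+N^{-1}\mc P$ by a finite Neumann series.
\end{proof}

\section{Proofs of the main results}\label{s.proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
By monotonicity and Lemma \ref{l.FW}, it suffices to treat $|E-\lambda_+|\le n^{-1/2}$. Fix $D$. Choose $L$ so that the error in Corollary \ref{c.berg} is $O(n^{-D})$ at the scale $\ell$ of Section \ref{s.smooth}. Then apply Proposition \ref{p.smooth} with $D+L$ in place of $D$, both to $H$ and to every ensemble occurring in the terms $\Delta_I\Phi$. It follows that Corollary \ref{c.berg} also holds for $\Phi=\one(\lambda_1(H)\le E)$, with error $O(n^{-D})$.

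In a term with $|I|=j$, condition on the rows in $I$. Let $S=(x_a\cdot x_b)$ and $\mc C$ be the corresponding $j\times j$ matrices. The Gaussian rows have $y=0$. Multiplying $H-E$ on both sides by $(I-\mc C/E)^{-1/2}\oplus I$ therefore turns it into a Gram matrix minus $E$. Thus
\begin{equation}\label{sum}
\begin{gathered}
F_H(E)=F_W(E)+\sum_{1\le j<L}\binom pj\Delta^{\otimes j}\mc G_j(E,\tilde S)+O(n^{-D}),\\
\tilde S:=(I-\mc C/E)^{-1/2}S(I-\mc C/E)^{-1/2}.
\end{gathered}
\end{equation}

We have $\|\tilde S-I\|\prec n^{-1/2}$. Insert \eqref{corner}, and expand the traces in the entries of $S-I$ and $\mc C$. A monomial from $P_{l,i}$ is a product over at most $l+i$ closed walks. It contributes only if it involves all $j$ rows, and then its graph has $q\le l+i$ components. By Lemma \ref{l.graph}, its contribution to the coefficient of $\sD^iF_W$ is
\begin{equation}\label{count}
O(N^{-l-(j-q-g)}),\qquad\text{where}\quad l+(j-q-g)\ge\max(l,\,j/2-i).
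\end{equation}
Also, a monomial of degree $b$ has expectation $O(n^{-b/2})$. So for each $i$, only finitely many values of $j$ and finitely many monomials contribute up to a given power of $1/N$.

By (A3) and $p=cN$, each contribution has an expansion in nonnegative integer powers of $1/N$. Let $a_{l,i}$ be the total coefficient of $N^{-l}\sD^iF_W$. It does not depend on the truncations once they are large enough. By Lemma \ref{l.FW}, we may discard the terms with $3l+i>J$. This proves \eqref{main}.

To find $a_{0,i}$, we need only \eqref{P0} and the graphs with $j=q+g$. Each component of such a graph is a single row, or two rows joined by a $y$-edge. Both $\exp(-t\Tr h)$ and $\Delta^{\otimes j}$ factorize over components. Summing over $j$, we see that the left side of \eqref{gen} is the exponential of the sum of the one-row and two-row contributions.

The one-row contribution is $p\,\Delta\exp(-th(\|x\|^2-1))$. By (A2), its term of order $N^0$ is
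\[
\frac{c\kappa}2\big(h'(0)^2t^2-h''(0)t\big).
\]
A two-row monomial contains an even number of off-diagonal entries, including $\mc C_{12}$. It is $O_\prec(n^{-5/2})$ unless it is $\mc C_{12}^2$, $\mc C_{12}S_{12}$ or $\mc C_{12}S_{12}(S_{aa}-1)$. The last two have mean zero, because $\E xy'=0$. When $S=I$, we have $\Tr h(\tilde S-I)=(2h'(0)+h''(0))\mc C_{12}^2/E^2+O(\mc C_{12}^4)$. So the two-row contribution at order $N^0$ is
\[
-\frac{c^2\upsilon}2\,\frac{2h'(0)+h''(0)}{E^2}\,t .
\]
By \eqref{h}, the two contributions add up to $-\mf a(E)t+\mf b(E)t^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.four}]
All terms of \eqref{main} with $l\ge1$ are $O(n^{-4/3+\varepsilon})$. The generating functions \eqref{gen} for $F_{\widehat{\mathsf K}}$ and $F_*$ differ by the factor $\exp(-t(E-1+c)/(4E))$. Taylor's formula and Lemma \ref{l.FW} then give \eqref{four2}.

For \eqref{four1}, the coefficients $a_{0,i}$ of $F_H$ and $F_*$ agree. So it remains to compare $a_{1,1}$. Both models have $y=0$ and $\|x\|=1$. Graphs whose components are single rows therefore contribute equally to both. By \eqref{count}, the only other contribution comes from $P_{0,1}=-\Tr h$ with $j=2$. If one of the two rows is Gaussian, the law of $S$ is the same in both models. Hence the difference is
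\[
-\binom p2(\E-\E_*)\big[h(S_{12})+h(-S_{12})\big]\,\sD F_W,
\]
where $h$ is read as a power series and $\E_*$ refers to uniform unit vectors in $\one^\perp$.

The second moment of $S_{12}$ is $1/N$ in both models. Its sixth moments differ by $o(n^{-3})$, because $\sqrt n\,S_{12}$ is asymptotically standard normal and has bounded moments. Higher even moments are $O(n^{-4})$.

The fourth moment is $\|\E x^{\otimes4}\|^2$. The permutation invariant symmetric $4$-tensors on $\one^\perp$ are spanned by the rotation invariant tensor and $\sum_i(\Pi e_i)^{\otimes4}$. The component of the latter orthogonal to the former has squared norm $n+O(1)$. Since $\|x\|=1$, the tensor $(\E-\E_*)x^{\otimes4}$ is parallel to this component. Therefore
\[
(\E-\E_*)S_{12}^4=\frac{\big((\E-\E_*)\sum_ix_i^4\big)^2}{n+O(1)}=\frac{k_4^2+o(1)}{n^3}.
\]
At $E=\lambda_+$ we have $h(u)=\lambda_+((\sqrt c-u)^{-1}-c^{-1/2})$, whose coefficient of $u^4$ is $\lambda_+c^{-5/2}$. So the two values of $a_{1,1}(\lambda_+,c)$ differ by $-k_4^2\lambda_+/\sqrt c$. By Lemma \ref{l.FW}, we may evaluate this coefficient at $\lambda_+$ within the stated error. This proves \eqref{four1}.
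\end{proof}

\begin{proof}[Proof of Corollary \ref{c.TW}]
We first remove the restrictions in Theorem \ref{t.Ma}. Write $F_{p,N}$ for $F_W$, and apply Lemma \ref{l.pde} with $j=1$ and $S\in[0,1]$. There $Q\,\partial_S\mc G+E\sD\mc G=O(1/N)$. Also $\mc G(E,0)=F_{p-1,N}(E)$ and $\mc G(E,1)=F_{p,N}(E)+O(1/N)$. At $E=\lambda_+$ we have $Q=(1+\sqrt c-S)^2$. Integrating along characteristics and using Lemma \ref{l.FW}, we get
\[
F_{p,N}(E)=F_{p-1,N}\Big(E-\frac{1+\sqrt c}{\sqrt c\,N}\Big)+O(n^{-1+\varepsilon}).
\]
This shift equals the change in $\mu_W$ up to $O(n^{-2})$, and $\sigma_W$ changes by a factor $1+O(1/n)$. So lowering $p$ by one changes the standardized distribution function by $O(n^{-1+\varepsilon})$. That function is symmetric in $p$ and $N$, so the same holds for lowering $N$. A bounded number of such moves leads to dimensions covered by Theorem \ref{t.Ma}.

Now \eqref{main} with $J=2$ and Lemma \ref{l.FW} give
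\[
F_H(E)=F_W\Big(E-\frac{\mf a(\lambda_+)}N\Big)+\frac{\mf b(\lambda_+)}{N^2}F_W''(E)+O(n^{-1+\varepsilon}),
\]
and $\mf a(\lambda_+)=N(\mu_H-\mu_W)$. Apply interpolation to $F_W(\mu_W+\sigma_Ws)-F_{\rm TW}(s)$, using Theorem \ref{t.Ma} and Lemma \ref{l.FW}. This shows that $F_W''=O(n^{4/3})$ on $[\mu_W+\sigma_W(s_0-1),2\lambda_+]$. Hence the second term is $O(n^{-2/3})$. The range $E>2\lambda_+$ follows by monotonicity.
\end{proof}

\end{document}
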